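\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf 1}

\title{\bf Sharp Thresholds for Finding the Mode\\ in Bayesian Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conjugate Bayesian regression, variables can be selected by maximizing the marginal likelihood over the prior precisions. This function is not log-concave. We find sharp conditions on the design under which it can be maximized for every response, subject to box, group and order constraints. Let the $n\times p$ design $X$ have full column rank, let $\kappa$ bound the condition number of $X^\top X$, and let $p/n\to\alpha$. If $\kappa(1+\alpha)<2$, the problem is convex after a change of variables, and the difference-of-convex algorithm converges linearly to the unique optimum from every start. If $\kappa(1+\alpha)>2$, some designs and responses have non-global local maxima. Nevertheless, for $\kappa<2$ the log-marginal likelihood can be maximized within $\epsilon$ in time polynomial in the input size and $1/\epsilon$. For every $\kappa>2$, there is a fixed box on which it is NP-hard to maximize it within a small constant per predictor.

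For independent Gaussian predictors, uniqueness of the stationary point for all responses and all such constraints has an asymptotic threshold of exactly 16 observations per predictor. When $p=n^\tau$ with $\tau>3/2$, the box is wide, and a fixed sparse signal meets an explicit condition, typical data produce $\exp(cn\log n)$ non-global local maxima that select none of the true predictors.
\end{abstract}

\section{Introduction}

Many Bayesian approaches to variable selection give each regression coefficient its own prior precision. A large precision removes the predictor, and a small one leaves it nearly unshrunk. We consider the conjugate form of this model,
\begin{equation}\label{eq:model}
y\mid\theta,\sigma^2\sim \mathrm N(X\theta,\sigma^2I_n),\qquad
\theta\mid\sigma^2,D\sim \mathrm N(0,\sigma^2D^{-1}),\qquad
\sigma^2\sim\mathrm{IG}(a_0,b_0),
\end{equation}
with $X\in\mathbb R^{n\times p}$, $D=\diag(d_1,\dots,d_p)$ and fixed $a_0,b_0>0$. Mixing over $D$ gives the spike-and-slab and horseshoe priors \citep{george,carvalho}. Maximizing the marginal likelihood of $D$ gives type-II maximum likelihood, or sparse Bayesian learning \citep{tipping}.

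The marginal likelihood is not log-concave, so it is unclear when its global maximum can be found. \citet{duan} recently took up this question. That article writes the loss as a difference of convex functions (DC), encodes structured sparsity by group and order constraints on $D$, and proves that the DC algorithm converges linearly to the global optimum. The proof relies on an assumption, (A3), that excludes the non-optimal stationary points at which the algorithm could stop. This leaves open for which designs such points are absent, and whether the optimum can be computed when they are present.

In this article, we answer both questions sharply in terms of the condition number $\kappa$ of $X^\top X$. When $p\to\infty$ and $p/n\to\alpha\in(0,1)$, the worst case over designs and responses falls into three regimes.

\begin{center}
\begin{tabular}{lll}
\toprule
Condition number & Non-global local optima & Global optimization\\
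\midrule
$\kappa<2/(1+\alpha)$ & never & DC algorithm, from any start\\
$2/(1+\alpha)<\kappa<2$ & possible & polynomial time\\
$\kappa>2$ & possible & NP-hard to approximate\\
\bottomrule
\end{tabular}
\end{center}

The positive statements allow arbitrary group and order constraints, and the negative statements need only a box. The positive statements come from a hidden convexity: below the first threshold, the loss is jointly convex in the noise precision and its products with suitable shrinkage factors. The condition for this convexity can be checked on any given design. For independent Gaussian predictors it holds asymptotically when $n>16p$, and the constant 16 cannot be improved. We also show that when $p$ grows like $n^\tau$ with $\tau>3/2$, non-global optima can be abundant for typical responses.

Three lines of earlier work are closely related. The first concerns sparse Bayesian learning. \citet{faul} showed that each precision has a unique maximizer when the others are fixed, and \citet{yee} analyzed orthogonal designs. \citet{wipf04,wipf05} studied local minima, and ruled out non-global ones in the noiseless problem when the true coefficients have sufficiently different magnitudes. Recent work treats convergence to stationary points \citep{ollila} and large-system behavior \citep{xiao}. Our guarantee covers correlated designs and unknown noise variance, and makes no assumption on the response.

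The second concerns variance components, which correspond to group constraints in \eqref{eq:model}. Their likelihood is known to have several modes for some unbalanced layouts \citep{gross}. Theorem~\ref{thm:converse} gives an explicit spectral condition for this to happen under \eqref{eq:model}.

The third concerns the hardness of sparse regression. This is known for subset selection \citep{foster,lin} and for separable concave penalties \citep{chen}, while \citet{zhang} showed that a large enough smallest eigenvalue offsets the concavity of a separable penalty. These results do not cover the marginal likelihood, whose log-determinant couples all the coordinates.

\section{Marginal likelihood and its thresholds}

\subsection{Loss function, constraints and the DC algorithm}

Write $x_j$ for the columns of $X$, and put
\[
\nu=n+2a_0,\qquad G=X^\top X,\qquad \Sigma=I_n+XD^{-1}X^\top,\qquad R(d)=y^\top\Sigma^{-1}y .
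\]
Up to a constant, the negative log-marginal likelihood is
\begin{equation}\label{eq:loss}
f(d)=\tfrac12\log|\Sigma|+\tfrac\nu2\log\{2b_0+R(d)\}.
\end{equation}
As a function of $\gamma_j=1/d_j$, it extends smoothly to $\gamma\ge0$, and
\begin{equation}\label{eq:grad}
2\frac{\partial f}{\partial\gamma_j}=s_j-\hat\omega q_j^2,\qquad
s_j=x_j^\top\Sigma^{-1}x_j,\quad q_j=x_j^\top\Sigma^{-1}y,\quad
\hat\omega=\frac{\nu}{2b_0+R(d)} .
\end{equation}

We call a nonempty set \emph{admissible} if it has the form
\[
\mathcal D=\{d:\ a_j\le d_j\le b_j\text{ for }1\le j\le p,\quad d_i\le d_j\text{ for }(i,j)\in\mathcal E\},
\]
where $0<a_j\le b_j<\infty$ and $\mathcal E$ is any set of ordered pairs. This class includes the group, overlapping group and monotonicity constraints of \citet{duan}. We write $a=\min_{j\ge1}a_j$ and $b=\max_{j\ge1}b_j$.

A point $d\in\mathcal D$ is \emph{stationary} if $\nabla f(d)^\top(d'-d)\ge0$ for all $d'\in\mathcal D$. We call the design \emph{benign} if $f$ has exactly one stationary point for every $y\in\mathbb R^n$ and every admissible $\mathcal D$.

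The loss equals $-\frac12\sum_j\log d_j-h(d)$, where
\[
h(d)=-\tfrac12\log|G+D|-\tfrac\nu2\log\{2b_0+R(d)\}
\]
is convex. The DC algorithm linearizes $h$ at the current iterate, which gives
\begin{equation}\label{eq:dc}
d^{(t+1)}=\arg\min_{d\in\mathcal D}\sum_{j=1}^p(c_jd_j-\log d_j),\qquad c=-2\nabla h(d^{(t)}).
\end{equation}
The subproblem is strictly convex, and its gradient at $d^{(t)}$ is $2\nabla f(d^{(t)})$. Hence the fixed points of \eqref{eq:dc} are exactly the stationary points, including those on the boundary where $\nabla f\neq0$.

\begin{remark}
On a box, \eqref{eq:dc} truncates $1/c_j$ and agrees with the projection formula of \citet{duan}. Under a group constraint it inverts the group average of $c_j$, whereas Euclidean projection averages $1/c_j$. Our results concern the exact step \eqref{eq:dc}.
\end{remark}

\subsection{Hidden convexity and global optimality}

We bring back the noise precision as a free variable, through
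\[
F(d,\omega)=\log|\Sigma|+\omega\{2b_0+R(d)\}-\nu\log\omega .
\]
Its minimum over $\omega>0$ is attained at $\hat\omega$ and equals $2f(d)+\nu-\nu\log\nu$. For $\lambda>0$, define the shrinkage factors
\[
w_j=\frac{d_j}{d_j+\lambda}\in(0,1).
\]
The same increasing map is applied to every coordinate, so an admissible set remains a polytope in $w$. Let $g=(G_{11},\dots,G_{pp})^\top$, and let $\circ$ denote the entrywise product.

\begin{lemma}\label{lem:convex}
Let $0<\lambda\le\lambda_{\min}(G)$. Consider a path along which $(\omega w,\omega)$ is an affine function of a scalar parameter, and put $u_j=|w_j'|/w_j$. Then, for every $y$, the second derivative of $F$ along the path satisfies
\[
F''\ge\lambda^{-2}\,u^\top\bigl\{2\lambda\diag(g)-G\circ G-gg^\top/\nu\bigr\}u .
\]
If $\omega$ is constant along the path, the term $gg^\top/\nu$ can be omitted.
\end{lemma}

The right side does not involve $y$, so it leads to a condition on the design alone. Take $\lambda=\lambda_{\min}(G)>0$, and let $\rho$ be the smallest number such that
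\[
G\circ G+gg^\top/\nu\preceq2\rho\lambda\diag(g).
\]
Computing $\rho$ takes two eigenvalue calculations.

\begin{theorem}\label{thm:global}
Suppose that $X$ has full column rank and $\rho<1$. Then $X$ is benign. Moreover, for every $y$, every admissible $\mathcal D$ and every $d^{(0)}\in\mathcal D$, the iterates \eqref{eq:dc} converge to the unique minimizer $d^\star$, and
\[
f(d^{(t)})-f(d^\star)\le(1-\mu)^t\{f(d^{(0)})-f(d^\star)\},\qquad
\mu=\frac{(1-\rho)\lambda^2a^6}{8\nu\,b^4(\lambda+b)^4}.
\]
\end{theorem}

\begin{remark}
The rate is conservative, but it holds from the first iteration and does not depend on $y$ or $\mathcal E$. For $X=I_n$ we have $\rho=(1+n/\nu)/2<1$. The theorem therefore covers the identity design with monotone precisions that \citet{duan} uses for aftershock data.
\end{remark}

To interpret $\rho$, define
\[
\ell_j=\frac1{2\lambda}\Bigl\{\frac{(G^2)_{jj}}{g_j}+\frac{\tr G}{\nu}\Bigr\},\qquad
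\rho_0=\frac{\sum_jg_j\ell_j}{\sum_jg_j}=\frac1{2\lambda}\Bigl\{\frac{\tr (G^2)}{\tr G}+\frac{\tr G}{\nu}\Bigr\}.
\]
If $G$ has condition number at most $\kappa$, then
\begin{equation}\label{eq:sandwich}
\rho_0\le\rho\le\max_j\ell_j\le\frac\kappa2\Bigl(1+\frac p\nu\Bigr).
\end{equation}
The first inequality tests the definition of $\rho$ on the all-ones vector $\one$. The second holds because a symmetric matrix with nonnegative entries is dominated by the diagonal matrix of its row sums. The third uses $(G^2)_{jj}\le\lambda_{\max}(G)g_j$ and $\tr G\le p\lambda_{\max}(G)$.

\subsection{Appearance of non-global optima}

Theorem~\ref{thm:global} applies when every $\ell_j$ is below one. We next show that its conclusion fails when their weighted average exceeds one. For a set $J$ of linearly independent columns, let $\rho_0(J)$ be the value of $\rho_0$ for $X_J$.

\begin{theorem}\label{thm:converse}
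Suppose that $\rho_0(J)>1$ for some $J$. Then there is a response $y$ such that, for all sufficiently small $a$ and large $b$, the point $b\one$ is a strict local minimizer of $f$, but not a global one, on
\[
\{d\in[a,b]^p:\ d_i=d_j\text{ for }i,j\in J,\quad d_j=b\text{ for }j\notin J\}.
\]
The same holds on the whole box $[a,b]^p$ if $J=\{1,\dots,p\}$, the columns have equal norms, and $\one$ is an eigenvector of $G$ for its smallest eigenvalue.
\end{theorem}

When $G$ and $G^2$ have constant diagonals, as for equicorrelated or circulant designs, \eqref{eq:sandwich} gives $\rho=\rho_0$. For such designs of full rank, Theorems~\ref{thm:global} and~\ref{thm:converse} decide whether the design is benign in every case except $\rho=1$.

\begin{corollary}\label{cor:kappa}
Every design with condition number at most $\kappa$ and $\kappa(1+p/\nu)<2$ is benign. Conversely, let $p\to\infty$ with $p\le n$ and $p/n\to\alpha$, and suppose that $\kappa(1+\alpha)>2$. For all large $n$, there are a design with condition number $\kappa$, a response and a box on which $f$ has a non-global local minimizer.
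\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:sandwich}. For the second, take $G=I_p-(1-1/\kappa)\one\one^\top/p$. Then $\rho_0\to\kappa(1+\alpha)/2$, and the last part of Theorem~\ref{thm:converse} applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm:global} does not extend to all convex constraint sets, even for orthonormal columns. With $p=2$, the constraint $d_1=3d_2$ is equivalent to a group constraint for $G=\diag(1,3)$, which has $\rho_0>5/4$.
\end{remark}

\subsection{The computational threshold}

A non-global optimum can stop the DC algorithm without making the problem intractable. When $\kappa<2$, Lemma~\ref{lem:convex} shows that the problem is convex for each fixed $\omega$, so only one scalar has to be searched. Above $2$, no efficient method exists unless $\mathrm P=\mathrm{NP}$. In the next theorem all inputs, including $a_0$ and $b_0$, are rational.

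\begin{theorem}\label{thm:hard}
Fix $\kappa$, and consider designs for which $G$ has condition number at most $\kappa$.
\begin{enumerate}
\item[(i)] If $\kappa<2$, then for every $y$, admissible $\mathcal D$ and $\epsilon\in(0,1)$, a point $d\in\mathcal D$ with $f(d)\le\min_{\mathcal D}f+\epsilon$ can be found in time polynomial in the input size and $1/\epsilon$.
\item[(ii)] If $\kappa>2$, there are constants $0<a<b$ and $\epsilon>0$, depending only on $\kappa$, such that it is NP-hard to approximate $\min_{[a,b]^p}f$ within $\epsilon p$. This remains true when the columns have equal norms and $n=\lceil p/\alpha\rceil$, for any fixed rational $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The hard instances consist of blocks of slightly negatively correlated predictors. When $\kappa>2$, the response can be chosen so that excluding a whole block and including a whole block are nearly tied, with a barrier between them. Weak correlations across blocks then encode a maximum cut problem. \citet{galanis} used a similar strategy to locate a spectral threshold for sampling from Ising models.
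\end{remark}

\section{Random designs}

In this section, the entries of $X$ are independent $\mathrm N(0,1)$ variables and $n\to\infty$.

\subsection{Sixteen observations per predictor}

The bounds on $\rho$ in terms of $\ell_j$ meet in the limit, which gives an exact threshold.

\begin{corollary}\label{cor:16}
Let $p/n\to\alpha\in[0,\infty]$. The probability that $X$ is benign tends to one if $\alpha<1/16$, and to zero if $\alpha>1/16$.
\end{corollary}

\begin{proof}
First let $\alpha<1$. We have $g_j\sim\chi^2_n$, and conditionally on $x_j$,
\[
(G^2)_{jj}/g_j-g_j=\sum_{k\ne j}(x_j^\top x_k)^2/g_j\sim\chi^2_{p-1}.
\]
Also $\lambda_{\min}(G)/n\to(1-\sqrt\alpha)^2$ in probability \citep{silverstein,davidson}. By chi-square tail bounds, all $\ell_j$ converge uniformly in probability to
\[
\frac{1+2\alpha}{2(1-\sqrt\alpha)^2}.
\]
This limit is below one when $\sqrt\alpha<1/4$ and above one when $\sqrt\alpha>1/4$. The claims follow from \eqref{eq:sandwich} and Theorems~\ref{thm:global} and~\ref{thm:converse}. For $\alpha\ge1$, apply Theorem~\ref{thm:converse} to the first $\lfloor n/2\rfloor$ columns.
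\end{proof}

\subsection{Typical responses in high dimensions}

The response in Theorem~\ref{thm:converse} is chosen after the design is seen. We now let it come from a sparse regression, $y=X\theta^*+\varepsilon$, with $\varepsilon\sim\mathrm N(0,\sigma_*^2I_n)$ independent of $X$. The noise level $\sigma_*>0$ and the finitely many nonzero entries of $\theta^*$ do not change with $n$. Put $\varsigma^2=\sigma_*^2+\|\theta^*\|^2$. A point $d\in[a,b]^p$ \emph{selects} the set $\{j:d_j<b\}$.

\begin{theorem}\label{thm:many}
Let $p=\lfloor n^\tau\rfloor$, and suppose that some $\delta\in(0,1)$ satisfies
\begin{equation}\label{eq:signal}
(\tau-1)(1-\delta)>\tfrac12,\qquad
2b_0(1-\delta)^2\theta_j^{*2}<\delta^2\varsigma^2(\varsigma^2-\theta_j^{*2})\quad\text{for all }j.
\end{equation}
There are constants $c,a_*>0$ such that, if $a\le a_*$ and $b\ge np$, the following holds with probability tending to one. The loss has at least $\exp(cn\log n)$ local minimizers on $[a,b]^p$ that select different sets. Each of them selects $\lfloor(1-\delta)n\rfloor$ predictors, none of which is in the support of $\theta^*$, and has loss at least $cn\log n$ above the global minimum.
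\end{theorem}

\begin{remark}
For every $\tau>3/2$, condition \eqref{eq:signal} can be met when $\theta^*=0$. It can also be met for any $\theta^*$ once $(\theta^*,\sigma_*)$ is multiplied by a large enough constant. For the coefficients, noise level and $b_0$ in the simulation of \citet{duan}, it holds with $\delta=1/8$ whenever $\tau>11/7$. The theorem is asymptotic and needs a wider box than that simulation uses. It does not say where the algorithm goes from a particular start.
\end{remark}

\section{Discussion}

The marginal likelihood is indeed better behaved than its lack of log-concavity suggests, and the condition number measures how much better. Below $2/(1+\alpha)$, the problem is convex in suitable coordinates. Between that value and $2$, the only remaining nonconvexity comes from the unknown noise variance. Above $2$, the worst case is intractable. In high dimensions with a wide box, Theorem~\ref{thm:many} shows that a general guarantee for the DC algorithm must depend on its initial value.

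Several questions remain. We have not determined the threshold for Gaussian designs when only box constraints are allowed; Corollary~\ref{cor:16} shows that it is at most 16 observations per predictor. For typical responses, our results leave open the range between $p=n/16$ and $p=n^{3/2}$. It would also be useful to know whether the coordinates of Lemma~\ref{lem:convex} lead to mixing bounds for collapsed Gibbs samplers.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:convex}}

\begin{proof}
Put
\[
W=\diag(w),\quad A=I-\lambda G^{-1},\quad Y=I-A^{1/2}WA^{1/2},\quad M=A^{1/2}Y^{-1}A^{1/2}.
\]
Then $0\preceq A\prec I$, $Y\succeq I-A\succ0$, and $G^{-1}+D^{-1}=(W^{-1}-A)/\lambda$. Let $\hat\theta$ be the least-squares estimate and $R_0$ its residual sum of squares. The determinant and Woodbury identities give
\begin{align*}
\log|\Sigma|&=\log|G/\lambda|-\sum_j\log w_j+\log|Y|,\\
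R&=R_0+\hat\theta^\top(G^{-1}+D^{-1})^{-1}\hat\theta\\
&=R_0+\lambda\hat\theta^\top W\hat\theta+\lambda(A^{1/2}W\hat\theta)^\top Y^{-1}(A^{1/2}W\hat\theta).
\end{align*}
The map $(v,Y)\mapsto v^\top Y^{-1}v$ is jointly convex for $Y\succ0$, and both of its arguments above are affine in $w$. Thus $2b_0+R$ is convex in $w$. Its perspective $\omega(2b_0+R)$ is then convex in $(\omega w,\omega)$ \citep[Sections 3.1.7 and 3.2.6]{boyd}. It follows that $F''\ge F_0''$, where
\[
F_0=-\sum_j\log w_j+\log|Y|-\nu\log\omega .
\]

Let $t=\omega'/\omega$. Since $(\omega w)''=0$ and $\omega''=0$, we have $w''=-2tw'$. The gradient of $\log|Y|$ in $w$ has entries $-M_{jj}$, and its Hessian is $-M\circ M$. Therefore
\begin{equation}\label{eq:second}
F_0''=\|u\|^2-w'^\top(M\circ M)w'+2t\sum_j(1+w_jM_{jj})\frac{w_j'}{w_j}+\nu t^2 .
\end{equation}
From $Y\succeq I-A$ we get $0\preceq M\preceq M_0$, where $M_0=A(I-A)^{-1}=G/\lambda-I$. The Schur product theorem gives $M\circ M\preceq M_0\circ M_0$. The latter matrix has nonnegative entries and $|w_j'|\le u_j$, so the first two terms of \eqref{eq:second} sum to at least
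\[
u^\top(I-M_0\circ M_0)u=\lambda^{-2}u^\top\{2\lambda\diag(g)-G\circ G\}u .
\]
The last two terms vanish if $t=0$. In general $0<1+w_jM_{jj}\le g_j/\lambda$, so minimizing over $t$ bounds their sum below by $-(g^\top u)^2/(\lambda^2\nu)$.
\end{proof}

\begin{remark}
Splitting off a multiple of the identity is a familiar device, used for example by \citet{bb}. Multiplying parameters by a power of the noise precision to obtain joint convexity appears in \citet{stadler}. The additional step here is the control of the log-determinant in \eqref{eq:second}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:global}}

\begin{proof}
Let $d^\star$ be a global minimizer, which exists by compactness. Fix $d\in\mathcal D$, and write $\Delta=f(d)-f(d^\star)$ and $K=b/a$.

\medskip\noindent\textbf{1. A path to the optimum.}
Let $(w^0,\omega_0)$ and $(w^1,\omega_1)$ be the values of $(w,\hat\omega)$ at $d$ and $d^\star$. Interpolate $(\omega w,\omega)$ linearly between them for $s\in[0,1]$. This gives
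\[
w(s)=w^0+\phi(s)(w^1-w^0),\qquad \phi(s)=\frac{s\omega_1}{\omega(s)},\qquad\phi'(s)=\frac{\omega_0\omega_1}{\omega(s)^2}.
\]
The image of $\mathcal D$ in $w$ is convex, so the corresponding path $d(s)$ stays in $\mathcal D$.

The matrices $\Sigma$ at any two points of $\mathcal D$ are within a factor $K$ in the semidefinite order. Hence $\omega_0/\omega_1$, and with it $\phi'$, lies in $[1/K,K]$. Lemma~\ref{lem:convex}, together with $g_j\ge\lambda$ and $w_j\le1$, yields
\[
F''\ge2(1-\rho)\|u\|^2\ge2(1-\rho)K^{-2}\|w^1-w^0\|^2 .
\]
Along the path, $F$ is smallest at $s=1$. Also $F\ge2f+\nu-\nu\log\nu$, with equality at both ends. Therefore
\begin{equation}\label{eq:growth}
\|w^1-w^0\|^2\le\frac{2K^2\Delta}{1-\rho},\qquad f(d(s))\le f(d)-s\Delta .
\end{equation}
The first inequality shows that $d^\star$ is unique. The second shows that $d$ is not stationary unless $\Delta=0$. Thus $X$ is benign.

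\medskip\noindent\textbf{2. Contraction.}
At any point of $\mathcal D$, put $V=(G+D)^{-1}$ and $\bar\theta=VX^\top y$. Differentiation gives
\[
\nabla^2h=\tfrac12V\circ V+\hat\omega\,(\bar\theta\bar\theta^\top)\circ V+\frac{\hat\omega^2}{2\nu}(\bar\theta\circ\bar\theta)(\bar\theta\circ\bar\theta)^\top .
\]
Since $R=\|y-X\bar\theta\|^2+\bar\theta^\top D\bar\theta$, we have $\hat\omega\|\bar\theta\|^2\le\nu/a$. Together with $V\preceq I/a$, this gives $0\preceq\nabla^2h\preceq2\nu a^{-2}I$.

The function obtained from $f$ by linearizing $h$ at $d$ therefore lies between $f(\cdot)$ and $f(\cdot)+\nu a^{-2}\|\cdot-\,d\|^2$. The next iterate $d^+$ minimizes it, so
\[
f(d^+)\le f(d(s))+\nu a^{-2}\|d(s)-d\|^2\qquad(0\le s\le1).
\]
The derivative of $d_j$ with respect to $w_j$ is at most $(\lambda+b)^2/\lambda$, and $\phi(s)\le Ks$. By \eqref{eq:growth},
\[
f(d^+)-f(d^\star)\le\Bigl\{1-s+s^2\,\frac{2\nu K^4(\lambda+b)^4}{(1-\rho)a^2\lambda^2}\Bigr\}\Delta=\Bigl(1-s+\frac{s^2}{4\mu}\Bigr)\Delta .
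\]
Taking $s=2\mu\le1$ proves the rate. Convergence of the iterates follows from \eqref{eq:growth}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{proof}
In this proof $G$ denotes $X_J^\top X_J$. Let $\lambda_i$ be its eigenvalues, $\lambda$ the smallest one, and $e$ a corresponding unit eigenvector. For $\eta\in(0,1)$, take $y$ proportional to $X_Je$, with $\|y\|^2/(2b_0+\|y\|^2)=\eta$. Along the ray $\gamma=t\one_J$, the change in $2f$ from its value at $t=0$ is
\[
\phi_\eta(t)=\sum_i\log(1+t\lambda_i)+\nu\log\Bigl(1-\eta+\frac\eta{1+t\lambda}\Bigr).
\]
Its derivatives at zero are
\[
\phi_\eta'(0)=\tr G-\nu\lambda\eta,\qquad\phi_\eta''(0)=-\tr(G^2)+2\nu\lambda^2\eta-\nu\lambda^2\eta^2 .
\]
We look for $\eta$ and $t_0>0$ such that $\phi_\eta'(0)>0$ and $\phi_\eta(t_0)<0$. Let $\eta_0=\tr G/(\nu\lambda)$.

If $\eta_0<1$, then $\phi_{\eta_0}'(0)=0$ and $\phi_{\eta_0}''(0)=2\lambda\{1-\rho_0(J)\}\tr G<0$. Hence $\phi_{\eta_0}(t_0)<0$ for some $t_0>0$, and any $\eta$ slightly below $\eta_0$ works.

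If $\eta_0\ge1$, then $\phi_\eta'(0)>0$ for all $\eta<1$. As $t\to\infty$, we have $\phi_1(t)=(|J|-\nu)\log t+O(1)\to-\infty$, because $|J|\le n<\nu$. Choose $t_0$ with $\phi_1(t_0)<0$, and then $\eta$ close to one.

By continuity, for all large $b$ the derivative of $f$ in the direction $\one_J$ is positive at $\gamma=\one/b$, while raising the coordinates in $J$ to $t_0$ lowers $f$. For $a\le1/t_0$ this proves the first claim.

Under the additional assumptions, take $e=\one/\sqrt p$. At $\gamma=0$, \eqref{eq:grad} gives
\[
2\,\partial f/\partial\gamma_j=g_j-\nu\lambda\eta e_j^2=\phi_\eta'(0)/p>0\qquad\text{for every }j.
\]
These inequalities persist at $\gamma=\one/b$ for large $b$, which proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}[Proof of (i)]
Compute a rational $\lambda\in[\lambda_{\max}(G)/2,\lambda_{\min}(G)]$. The row-sum bound used for \eqref{eq:sandwich} gives $G\circ G\preceq2\lambda\diag(g)$. By Lemma~\ref{lem:convex}, $F$ is convex in $w$ for each fixed $\omega$. The feasible set is a rational polytope, and $F$ and its gradient can be evaluated to any precision in polynomial time. The ellipsoid method therefore minimizes $F(\cdot,\omega)$ within $\epsilon$ in polynomial time \citep{gls}.

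The optimal precision $\omega^\star$ lies in $[\nu/(2b_0+\|y\|^2),\,\nu/(2b_0)]$. Cover this interval by a geometric grid of ratio $1+\epsilon/\nu$, which has polynomial size. Some grid point satisfies $\omega\le\omega^\star\le(1+\epsilon/\nu)\omega$, and for it
\[
F(d^\star,\omega)\le F(d^\star,\omega^\star)+\nu\log(\omega^\star/\omega)\le\min F+\epsilon .
\]
The best solution over the grid thus has $F\le\min F+2\epsilon$, and so $f\le\min f+\epsilon$.
\end{proof}

\begin{proof}[Proof of (ii)]
There is an $\epsilon_0>0$ such that it is NP-hard to approximate the maximum cut of a 3-regular graph on $N$ vertices within $\epsilon_0N$ \citep{berman,alimonti}. Let $A$ be the adjacency matrix of such a graph, and $\mathrm{MC}$ its maximum cut. Then
\[
\|A\|\le3,\qquad A\one=3\one,\qquad\min_{z\in\{\pm1\}^N}z^\top Az=3N-4\,\mathrm{MC}.
\]

Fix a rational $t>0$ with $1/\kappa<t^2<1/2$, and put $q=t^2/(1-t^2)<1$. This is where $\kappa>2$ is used. Choose rational $a,b$ such that $v_-=a/(1+a)$ and $v_+=b/(1+b)$ satisfy $v_-<q<v_+$. Implied constants below depend only on these choices.

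\medskip\noindent\textbf{1. A scalar function with two minima.}
Define
\[
\psi(x)=\min_{v_-\le v\le v_+}(vx^2-\log v),\qquad H(x)=\psi(x)+qx^2 .
\]
The derivative $H'$ is continuous and odd, and for $x\ge0$,
\[
\tfrac12H'(x)=\begin{cases}(v_++q)x,&x\le v_+^{-1/2},\\ 1/x+qx,&v_+^{-1/2}\le x\le v_-^{-1/2},\\ (v_-+q)x,&x\ge v_-^{-1/2}.\end{cases}
\]
Thus $H'$ is positive for $x>0$. It increases up to $v_+^{-1/2}$, decreases up to $q^{-1/2}$, and increases afterwards.

For $2\ell$ strictly between $H'(q^{-1/2})$ and $H'(v_+^{-1/2})$, the function $H(x)-2\ell x$ has exactly two local minimizers $x_0<x_1$. The left one is lower when $\ell$ is near the bottom of this range, and the right one is lower near the top. By continuity we can fix $\ell$ so that both have the same value $H_*$. The one-sided second derivatives are positive at $x_0$ and $x_1$, and the function grows quadratically at infinity. Hence, for some $c_1>0$,
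\begin{equation}\label{eq:well}
H(x)-2\ell x-H_*\ge c_1\min\{(x-x_0)^2,(x-x_1)^2\}\qquad(x\in\mathbb R).
\end{equation}
Put $\bar x=(x_0+x_1)/2$ and $\Delta=(x_1-x_0)/2$.

\medskip\noindent\textbf{2. The design.}
Let $\delta>0$ be a small rational constant, and let $m\ge\delta^{-2}$ be a fixed perfect square. Define
\[
T=tI_N+\delta A,\qquad U=I_N\otimes\one_m/\sqrt m,\qquad X_0=I_{mN}-UU^\top+UTU^\top .
\]
The eigenvalues of $X_0^\top X_0$ are $1$ and those of $T^2$. For small $\delta$, the latter lie in $[1/\kappa,1/2]$. All columns have squared norm $1-(1-t^2-3\delta^2)/m$.

Put $Q=(T^{-2}-I)^{-1}$ and $E=Q-qI$. In operator norm,
\begin{equation}\label{eq:E}
E=q'\delta A+O(\delta^2),\qquad q'=2t/(1-t^2)^2>0 .
\end{equation}
Define $\beta$ by $Q\beta=\ell\one+\bar xE\one$, and let $y_0=\sqrt m\,X_0U\beta$. Since $A\one=3\one$, we have $\beta=\beta_0\one$ for a scalar $\beta_0=O(1)$ that does not depend on the graph.

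Let $\Sigma_0=I+X_0D^{-1}X_0^\top$ and $L(d)=\log|\Sigma_0|+y_0^\top\Sigma_0^{-1}y_0$. Write $v_j=d_j/(1+d_j)$ and $V=\diag(v)$. The matrix $\bar V=U^\top VU$ is diagonal and holds the block averages $\bar v_i$. From $\Sigma_0=X_0(V^{-1}+UQ^{-1}U^\top)X_0$ we obtain
\[
L=-\sum_j\log v_j+m\,\beta^\top(\bar V^{-1}+Q^{-1})^{-1}\beta+\log\bigl(|T^2|\,|I+Q^{-1}\bar V|\bigr).
\]
The last term lies in $[-N\log\kappa,0]$. For given block averages, Jensen's inequality shows that the first term is smallest when $v$ is constant on each block. Moreover,
\[
\beta^\top(\bar V^{-1}+Q^{-1})^{-1}\beta=\min_{x\in\mathbb R^N}\{x^\top\bar Vx+(x-\beta)^\top Q(x-\beta)\}.
\]
Minimizing over $\bar v\in[v_-,v_+]^N$ and using the definition of $\beta$, we find
\begin{equation}\label{eq:reduced}
\frac1m\min L=\min_x\Bigl[\sum_i\{H(x_i)-2\ell x_i-H_*\}+(x-\bar x\one)^\top E(x-\bar x\one)\Bigr]+c_2N+O(\delta^2N).
\end{equation}
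Here $c_2N=NH_*+\beta^\top Q\beta-\bar x^2\one^\top E\one$, and $c_2$ does not depend on the graph.

\medskip\noindent\textbf{3. Reading off the cut.}
Write $x=\bar x\one+\Delta z+e$, where $z\in\{\pm1\}^N$ rounds each coordinate to the nearer of the two minimizers. By \eqref{eq:well} and $\|E\|=O(\delta)$, for small $\delta$ the bracket in \eqref{eq:reduced} is at least
\[
\Delta^2z^\top Ez+(c_1-\|E\|)\|e\|^2-2\Delta\|E\|\sqrt N\|e\|\ge\Delta^2z^\top Ez-O(\delta^2N).
\]
It equals $\Delta^2z^\top Ez$ when $e=0$. With \eqref{eq:E}, this gives
\begin{equation}\label{eq:cut}
\frac1m\min L=c_2N+\Delta^2q'\delta\,(3N-4\,\mathrm{MC})+O(\delta^2N).
\end{equation}
Now replace $\beta_0$ and $c_2$ by rationals within $\delta^2$. Since $(\bar V^{-1}+Q^{-1})^{-1}\preceq I$, equation \eqref{eq:cut} remains valid, and $X_0$ and $y_0$ are rational.

\medskip\noindent\textbf{4. Integrating out the variance.}
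Fix an integer $r\ge\delta^{-2}$, and put $p=rmN$ and $n=\lceil p/\alpha\rceil>p$. Let $X$ consist of $r$ diagonal copies of $X_0$, followed by zero rows. Let $y$ equal $y_0$ on the first copy and zero elsewhere, except for its last entry $y_n$. For large $N$, we can choose a rational $y_n$ such that $Z=2b_0+y_n^2$ satisfies $|Z-\nu|\le1$.

The quantity $R_1=y_0^\top\Sigma_0^{-1}y_0$ is at most $\|y_0\|^2=O(mN)$, and $\nu\ge rmN$. Hence, uniformly in $d$,
\[
\nu\log(Z+R_1)=\nu\log Z+R_1+O(mN/r).
\]
The other copies enter only through their log-determinants, which are smallest at $d_j=b$. Therefore
\[
2\min f=\nu\log Z+(r-1)\log|I+X_0^\top X_0/b|+\min L+O(\delta^2mN).
\]
The first two terms can be computed to any precision in polynomial time. By \eqref{eq:cut}, an approximation of $\min f$ within $\epsilon p$, for $\epsilon=\delta^2/r$, determines $\mathrm{MC}$ within $O(\delta N)$. A small enough constant $\delta$ makes this error less than $\epsilon_0N$.
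\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

\begin{proof}
Let $S$ be the support of $\theta^*$, and put $m=\lfloor(1-\delta)n\rfloor$ and $e=y/\|y\|$. Changing the sign of a column does not change $f$. After such changes, we may write
\[
x_j=\xi_je+x_j^\perp\qquad(j\notin S).
\]
Given $y$, the $\xi_j$ are half-normal, the $x_j^\perp$ are standard Gaussian in $e^\perp$, and all of them are independent.

\medskip\noindent\textbf{1. Many sets almost interpolate $y$.}
Form $m$ disjoint blocks of $L=\lfloor(p-|S|)/m\rfloor=n^{\tau-1+o(1)}$ indices outside $S$. For a set $B$ with one index from each block, put $u_B=m^{-1/2}\sum_{j\in B}x_j^\perp$. Call $B$ \emph{balanced} if $\|u_B\|\le r$, where $r=1/\log n$.

By the volume formula for a ball, this event has probability $\pi_n=\exp\{-(\frac12+o(1))n\log n\}$, whatever the value of $y$. The first condition in \eqref{eq:signal} implies that the number $Z$ of balanced sets satisfies $\mathbb EZ=L^m\pi_n\ge\exp(2cn\log n)$ for some $c>0$.

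If $|B\cap B'|=k<m$, corresponding coordinates of $u_B$ and $u_{B'}$ have correlation $k/m$. Comparing Gaussian densities on the ball shows that both sets are balanced with probability at most $\pi_n^2\exp(r^2)(1-k^2/m^2)^{-n/2}$. With $K\sim\mathrm{Binomial}(m,1/L)$, it follows that
\[
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\frac1{\mathbb EZ}+\exp(r^2)\,\mathbb E\bigl[(1-K^2/m^2)^{-n/2};\,K<m\bigr].
\]
Choose $\zeta\in(0,1/4)$ so that $L\ge n^{1/2+2\zeta}$ for large $n$ and $(1-\zeta)(1-\delta)(\tau-1)>1/2$. We split the expectation into three ranges.
\begin{itemize}
\item For $k\le n^{1/2-\zeta}$, the integrand is $1+o(1)$.
\item For $n^{1/2-\zeta}<k\le(1-\zeta)m$, the integrand is $\exp\{O(k)\}$, and $\mathbb P(K=k)\le\{3m/(kL)\}^k\le(3n^{-\zeta})^k$. This range contributes $o(1)$.
\item For $(1-\zeta)m<k<m$, the integrand is at most $m^{n/2}$, and the total probability is at most $2^mL^{-(1-\zeta)m}$. This range also contributes $o(1)$.
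\end{itemize}
Thus $Z/\mathbb EZ\to1$ in probability.

We now fix $B$ and condition on its being balanced. Steps 2--5 show that, with conditional probability tending to one, some local minimizer selects $B$. Markov's inequality then shows that this fails for only $o(\mathbb EZ)$ balanced sets, with probability tending to one. The conditioning affects only $u_B$, and all estimates below hold with conditional probability tending to one.

\medskip\noindent\textbf{2. Least squares on $B$.}
The restriction of $X_B^\perp$ to $\one^\perp$ is independent of $u_B$, and is an $(n-1)\times(m-1)$ standard Gaussian matrix. Its singular values lie within $\sqrt n\pm\sqrt m\pm o(\sqrt n)$ \citep{davidson}. Also $\sum_{j\in B}\xi_j\asymp n$ and $\sum_{j\in B}\xi_j^2\asymp n$. For $v=t\one/\sqrt m+v'$ with $v'\perp\one$, there are therefore constants $c_1,C_1>0$ with
\[
\|X_B^\perp v\|\ge c_1\sqrt n\|v'\|-r|t|,\qquad|e^\top X_Bv|\ge c_1\sqrt n|t|-C_1\sqrt n\|v'\| .
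\]
Use the first bound when $\|v'\|\ge c_1|t|/(2C_1)$, and the second otherwise. It follows that all singular values of $X_B$ are of order $\sqrt n$. In particular, $H=(X_B^\top X_B)^{-1}$ has norm $O(1/n)$.

Put $\beta_0=\|y\|/\sum_{j\in B}\xi_j\asymp n^{-1/2}$. Then $\|y-\beta_0X_B\one\|=\beta_0\sqrt m\|u_B\|=O(r)$. Hence the least-squares residual $y_\perp$ and coefficient vector $\beta$ on $B$ satisfy
\[
\|y_\perp\|=O(r),\qquad\|\beta-\beta_0\one\|=O(r/\sqrt n).
\]
So $\beta_j=\beta_0(1+o(1))$ uniformly in $j$, and $\|\beta\|=O(1)$.

\medskip\noindent\textbf{3. Derivatives inside $B$.}
Let $\hat\gamma=(\nu-m)\beta_0^2/(2b_0)\asymp1$. For a small fixed $\eta>0$, consider the cube $\mathcal Q=[(1-\eta)\hat\gamma,(1+\eta)\hat\gamma]^B$. For now, set $\gamma_j=0$ outside $B$. With $\Gamma=\diag(\gamma_B)$,
\begin{equation}\label{eq:face}
X_B^\top\Sigma^{-1}X_B=(\Gamma+H)^{-1},\qquad\Sigma^{-1}y=y_\perp+X_BH(\Gamma+H)^{-1}\beta .
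\end{equation}
On $\mathcal Q$ we have $\|(\Gamma+H)^{-1}-\Gamma^{-1}\|=O(1/n)$. Uniformly on $\mathcal Q$ and for $j\in B$, this gives
\[
s_j=\frac{1+o(1)}{\gamma_j},\qquad q_j=\frac{\beta_0(1+o(1))}{\gamma_j},\qquad R=\beta_0^2\sum_{i\in B}\frac1{\gamma_i}+o(1).
\]
By \eqref{eq:grad}, $\partial f/\partial\gamma_j$ has the sign of $1-t_j^2$, where $t_j=q_j(\hat\omega/s_j)^{1/2}$. For $j\in B$,
\[
t_j^2=\frac{\nu\,(1+o(1))}{(\nu-m)\gamma_j/\hat\gamma+\sum_{i\in B}\gamma_j/\gamma_i}.
\]
On the face $\gamma_j=(1+\eta)\hat\gamma$, this is at most $1/(1+\eta\delta)+o(1)$. On the opposite face, it is at least $1/(1-\eta\delta)+o(1)$. Thus $f$ decreases when we move inward from any face of $\mathcal Q$.

\medskip\noindent\textbf{4. Derivatives outside $B$.}
Let $z$ be the value of $\Sigma^{-1}y$ at the center of $\mathcal Q$. It depends only on $(y,X_B)$, and \eqref{eq:face} gives
\[
\|z\|=O(r),\qquad y^\top z=2b_0(1-\delta)/\delta+o(1).
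\]
Over $\mathcal Q$, the vector $\Sigma^{-1}y$ differs from $z$ by $O(\eta/\sqrt n)$ in norm. Since $\max_j\|x_j\|=O(\sqrt n)$, we have, uniformly on $\mathcal Q$,
\[
q_j=x_j^\top z+O(\eta),\qquad\hat\omega/n=\delta/(2b_0)+O(\eta)+o(1).
\]

For $j\notin B$, restore the original sign of the column. Gaussian regression of $x_j$ on $y$ gives
\[
x_j=\frac{\theta_j^*}{\varsigma^2}\,y+\Bigl(1-\frac{\theta_j^{*2}}{\varsigma^2}\Bigr)^{1/2}\tilde x_j,
\]
where $\tilde x_j\sim\mathrm N(0,I_n)$ is independent of $(y,X_B)$. A union bound gives $\max_j|\tilde x_j^\top z|=O(r\sqrt{\log p})=o(1)$. Also, $s_j$ is at least the squared distance from $x_j$ to the span of $X_B$, which we bound by chi-square concentration. Uniformly on $\mathcal Q$ and for $j\notin B$, we obtain
\[
\frac{\hat\omega q_j^2}{n}=\frac{2b_0(1-\delta)^2\theta_j^{*2}}{\delta\varsigma^4}+O(\eta)+o(1),\qquad
\frac{s_j}{n}\ge\delta\Bigl(1-\frac{\theta_j^{*2}}{\varsigma^2}\Bigr)-o(1).
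\]
By the second condition in \eqref{eq:signal}, a small enough $\eta$ keeps all these $t_j^2$ below a constant less than one.

\medskip\noindent\textbf{5. The finite box.}
Now let $\gamma_j\in[1/b,2/b]$ for $j\notin B$. This replaces $\Sigma$ by $\Sigma+E$, where $E\succeq0$ and $\|E\|=O(p/b)=O(1/n)$. Since $\Sigma\succeq I$,
\[
0\preceq\Sigma^{-1}-(\Sigma+E)^{-1}\preceq\|E\|\,\Sigma^{-1}.
\]
Hence $s_j$ and $\hat\omega$ change by factors $1+O(1/n)$, and $q_j$ changes by at most $\|E\|(s_jR)^{1/2}$. Because $\hat\omega R\le\nu$, each $t_j$ changes by $O(n^{-1/2})$. The signs found in Steps 3 and 4 are therefore preserved.

It follows that a minimizer of $f$ on $\mathcal Q\times[1/b,2/b]^{B^c}$ has $\gamma_B$ in the interior of $\mathcal Q$ and $\gamma_j=1/b$ outside $B$. If $a$ is below a suitable constant, this point is a local minimizer on the whole box, and it selects $B$.

At this point $R=O(1)$ and $\log|\Sigma|=m\log n+O(n)$, so
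\[
f=\tfrac12(1-\delta)n\log n+O(n).
\]
Finally, \eqref{eq:signal} also holds for some $\delta'>\delta$. The same construction then gives a feasible point with loss $\frac12(1-\delta')n\log n+O(n)$. Decreasing $c$ and $a_*$ if necessary completes the proof.
\end{proof}

\begin{remark}
Step 1 follows the second-moment approach that \citet{gamarnik} used for binary coefficient vectors fitting pure noise. Steps 2--5 turn such fits into local optima of the marginal likelihood.
\end{remark}

\end{document}
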